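# Sketching the Hat Matrix: Approximate Leave-One-Out Cross-Validation Along the Entire Ridge Path at Nearly the Cost of One Sketched Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that approximates leave-one-out cross-validation of ridge regression for all regularization parameters in an interval. For $A\in\mathbb R^{n\times d}$ it uses $\tilde O(\mathrm{nnz}(A)+n+d+d_e^{\omega})$ exact arithmetic operations. Here $d_e$ is the effective dimension at the smallest parameter and $\omega$ is an exponent of matrix multiplication. No assumption is made on the data. The guarantees hold with high probability, up to an additive term that enters the cost only logarithmically. Every leave-one-out residual has relative error at most $d_e^{-1/2}$. If the leverages stay away from one, the error in the total score is at most the largest contribution of a single observation at nearby parameters. The effective dimension and the log-determinant have additive error at most one. The standard bounds for random probing need about $d_e$ fits to reach this accuracy. The results also cover explicitly given kernel matrices. Finally, we show that high-precision leave-one-out scores at this cost would give faster algorithms for finding cliques. So would any polynomial-factor approximation of the $k$-fold score for a given partition into many folds.

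## 1 Introduction

The subject of this paper is the choice of $\lambda>0$ in
$$
\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2,\qquad A\in\mathbb R^{n\times d},\quad b\in\mathbb R^n .
$$
Put $K=AA^T$. We also treat kernel ridge regression, where a matrix $K\succeq0$ is given in place of $A$. The input size is $s=\mathrm{nnz}(A)+n+d$ in the first case and $s=\mathrm{nnz}(K)+n$ in the second.

Let $R=\lambda(K+\lambda I)^{-1}$, so that $I-R$ is the hat matrix and $r=Rb$ is the training residual. Write $g_i=R_{ii}$. The leverage of observation $i$ is $h_i=1-g_i$. If observation $i$ is left out, the refitted model predicts it with error $e_i=r_i/g_i$. The usual tuning criteria are built from $r$ and the three quantities
$$
\mathrm{CV}(\lambda)=\sum_i e_i^2,\qquad d_e(\lambda)=\sum_i h_i,\qquad \varphi(\lambda)=\log\det(I+K/\lambda).
$$
The first is the leave-one-out score. The second, the effective dimension, enters generalized cross-validation [2] and Stein's unbiased risk estimate. The third enters the marginal likelihood.

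Wang and Pilanci [1] compute the ridge solution for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$ at nearly the cost of one sketched fit, with the aim of tuning $\lambda$. Their path suffices when a validation set is held out. It does not supply the criteria above, which depend on the hat matrix itself. The standard way to estimate them is to refit on $q$ random right-hand sides, which multiplies the cost by $q$.

We show that the accuracy of $m\ge d_e$ random right-hand sides can be reached with polylogarithmically many operations per nonzero of the input, plus dense linear algebra in dimension $\tilde O(m)$. Table 1 compares the costs. With $m\approx d_e(\lambda_{\min})$, our cost is within logarithmic factors of the bound in [1] or below it.

| Method | Cost | Relative error in each $g_i$ | Additive error in $d_e$ |
|---|---|---|---|
| Factorization ($n\ge d$) | $nd^{\omega-1}$ | $0$ | $0$ |
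| $q$ random probes | $q$ fits | $q^{-1/2}$ | $\sqrt{d_e/q}$ |
| This paper ($m\ge d_e$) | $s+m^\omega$ | $m^{-1/2}$ | $\sqrt{d_e/m}$ |

*Table 1. Costs and errors for $d_e\ge1$, up to logarithmic factors. The last row holds on the whole path (Theorem 5).*

The algorithm has three parts.

1. We write $R$ as a block of the inverse of a matrix $I+X$ with constant condition number and $\|X\|_F^2=\tilde O(d_e)$. No Gram matrix of the data is formed.
2. We invert $I+X$ by gradient descent, with a fresh CountSketch in every multiplication. The iterates stay unbiased, and their diagonals are cheap to read.
3. For leverages near one, we subtract an exactly known term, which makes the error proportional to $g_i$.

Section 2 reviews earlier methods and credits the ideas we use. Section 3 analyzes gradient descent with fresh sketches. Section 4 gives the algorithm and the main theorem. Section 5 removes the need to know $d_e$ and proves the hardness results.

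**Conventions.** We count exact real operations, including square roots. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Inverses, Cholesky factors and column bases then have the same cost [3]. The norm $\|\cdot\|$ is Euclidean or spectral, and $u_i$ is the $i$-th coordinate vector. We use parameters $m\ge D\ge1$, an accuracy $\epsilon$ and a failure probability $\delta$. Set $\kappa=1+\operatorname{tr}K/\lambda_{\min}$ and $\beta=\lambda_{\max}/\lambda_{\min}$, and note that $g_i\ge1/\kappa$. The symbol $\tilde O$ hides fixed powers of $\log(sm\kappa\beta/(\epsilon\delta))$.

## 2 Review of classical methods

### 2.1 Factorization

For $n\ge d$, factoring $A^TA+\lambda I$ gives all leverages in $O(nd^{\omega-1})$ operations. This gains nothing from a small effective dimension. A single fit can be much cheaper. Sketched preconditioners for many values of $\lambda$ appear in [1, 4], and a dense kernel system can be solved in $\tilde O(n^2+d_e^\omega)$ operations [5].

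### 2.2 Random probing

Girard [6] and Hutchinson [7] estimate $d_e$ by applying the hat matrix to random vectors. The same approach estimates diagonals [8] and leverage scores [9], and it underlies the randomized leave-one-out method of [10]. The error decreases as the inverse square root of the number of fits. Deflation [11] helps when a few eigenvalues dominate. It gives little when the hat matrix has about $d_e$ comparable eigenvalues and far fewer probes are used.

### 2.3 Sketching

A subspace embedding with $\tilde O(d_e)$ rows determines leverages up to a constant factor. Avron, Clarkson and Woodruff [12] estimate $d_e$ up to a constant factor. Finer estimates must deal with the bias caused by inverting a sketch. This bias is reduced in [13] for specially designed sketches, and it is corrected asymptotically for generalized cross-validation of sketched estimators in [14].

Several of our ingredients are known. Independent samples in the successive factors of a Neumann series are used in [15]. Chains of independent sketches estimate traces of matrix powers in [16, 17], and Lemma 1 is a variant of that argument. The low-rank approximation in Section 4.2 is the two-sided construction of Clarkson and Woodruff [18]. Representing the path by polynomials on geometric subintervals follows [1].

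To our knowledge, the linearization in Proposition 3, the correction in Proposition 4 and the resulting cross-validation guarantees are new. Theorem 6(a) adapts the reductions from triangle detection to spectral sums in [19].

## 3 Gradient descent with fresh sketches

We first treat a well-conditioned matrix.

A CountSketch $S$ with $m_0$ rows has one entry $\pm1$ in each column. All signs and row positions are independent and uniform. Write $\Omega=S^TS$ and $\Delta=\Omega-I$. The diagonal of $\Delta$ vanishes. Its entries above the diagonal are centered and uncorrelated, with variance $1/m_0$. Hence, for fixed matrices $W,W'$,
$$
\mathbb E[\operatorname{tr}W\Delta]^2\le\frac2{m_0}\|W\|_F^2,\qquad
\mathbb E\|W\Delta W'\|_F^2\le\frac2{m_0}\|W\|_F^2\|W'\|_F^2. \tag{1}
$$
The second bound follows by applying the first to each entry.

**Lemma 1.** Let $\hat\Pi=\prod_{j=1}^\ell(B_j+U_j\Delta_jV_j)$, where the $\Delta_j$ are independent copies of $\Delta$. Assume that:

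- every product of consecutive $B_j$, including the empty product, has norm at most $\Lambda$;
- $\|V_j\|\le1$ for all $j$, and $\|U_j\|_F^2\le\Gamma$ for $j\ge2$;
- $m_0\ge2\ell\Lambda^2\Gamma$.

Then $\mathbb E\hat\Pi=B_1\cdots B_\ell$, and for every $W$,
$$
\operatorname{Var}\operatorname{tr}(W\hat\Pi)\le\frac{6\Lambda^2}{m_0}\sum_{j=1}^\ell\|WB_1\cdots B_{j-1}U_j\|_F^2 .
$$

*Proof.* Expand the product according to the set $j_1<\dots<j_p$ of factors that contribute their random part. The empty set gives $B_1\cdots B_\ell$. All other terms are centered, and terms from distinct sets are uncorrelated.

By cyclicity of the trace, a nonempty set contributes $\operatorname{tr}(W_1\Delta_{j_1}\cdots W_p\Delta_{j_p})$, where
$$
W_1=V_{j_p}B_{j_p+1}\cdots B_\ell\,W\,B_1\cdots B_{j_1-1}U_{j_1},
$$
$$
W_a=V_{j_{a-1}}B_{j_{a-1}+1}\cdots B_{j_a-1}U_{j_a}\qquad(a\ge2).
$$
Apply the first bound in (1) to $\Delta_{j_p}$ and the second to each remaining sketch. The second moment is at most
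$$
\Big(\frac2{m_0}\Big)^p\prod_a\|W_a\|_F^2\le
\frac{2\Lambda^2}{m_0}\|WB_1\cdots B_{j_1-1}U_{j_1}\|_F^2\Big(\frac{2\Lambda^2\Gamma}{m_0}\Big)^{p-1}.
$$
For fixed $j_1$, the last factor sums to at most $(1+1/\ell)^\ell<3$ over all sets. ∎

The following terms keep track of the cost.

- A matrix is *sparse* if it has $\tilde O(s)$ nonzeros, and *small* if both of its dimensions are $\tilde O(m)$.
- A matrix is *thin* if it is given as a sparse matrix times a small matrix.
- A computation is *within budget* if it takes $\tilde O(s+m^\omega)$ operations.

All our sketches have $\tilde O(m)$ rows and $\tilde O(1)$ nonzeros per column. Thus a sketch of a sparse matrix is sparse, and a sketch of a thin matrix can be written out within budget.

Suppose that $L=I+X$ has order $O(s)$ and satisfies
$$
\|L\|\le5,\qquad\|L^{-1}\|\le70,\qquad\|X\|_F^2=\tilde O(D),\qquad X=X_0+X_1ZX_2, \tag{2}
$$
with $X_0,X_1,X_2$ sparse and $Z$ small. Put $\gamma=1/25$ and $B=I-\gamma L^TL$. Then $k$ steps of gradient descent apply the matrix
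$$
Y=\gamma\sum_{t=0}^{k-1}B^tL^T=(I-B^k)L^{-1},\qquad\|Y-L^{-1}\|\le70\exp(-k/122500). \tag{3}
$$
Define $\hat Y$ by replacing, in the sum in (3), each factor $B$ and each final factor $L^T$ by
$$
I-\gamma(I+X^T\Omega)(I+X\Omega')\qquad\text{and}\qquad I+X^T\Omega'',
$$
respectively. Every occurrence uses new independent CountSketches. Let $\Omega_0=S_0^TS_0$ be one more independent copy.

**Proposition 2.** Assume (2), $k=\tilde O(1)$ and $4000k\|X\|_F^2\le m_0=\tilde O(m)$. Then $\hat Y$ and $\Omega_0\hat Y$ both have mean $Y$. There is a fixed matrix $Q$, with $\|Q\|^2=\tilde O(1)$ and $\|Q\|_F^2=\tilde O(D)$, such that for every $W$,
$$
\operatorname{Var}\operatorname{tr}(W\hat Y)\le\frac{\|WQ\|_F^2}{m_0},\qquad
\operatorname{Var}\operatorname{tr}(W\Omega_0\hat Y)\le\tilde O(1)\frac{\|W\|_F^2}{m_0}. \tag{4}
$$
Neither $Q$ nor the hidden factor depends on $m_0$. Within budget one can compute the diagonal of $\hat Y$, and also $\rho'^T\Omega_0\hat Y\rho$ for any thin $\rho,\rho'$.

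*Proof.* The random replacement of $B$ factors as
$$
\Big[\begin{pmatrix}I&-\gamma L^T\end{pmatrix}-\gamma X^T\Delta\begin{pmatrix}0&I\end{pmatrix}\Big]
\Big[\begin{pmatrix}I\\L\end{pmatrix}+\begin{pmatrix}0\\X\end{pmatrix}\Delta'\Big].
$$
Since $\|B\|\le1$, Lemma 1 applies to each summand of $\hat Y$ with $\Lambda=30$, $\Gamma=\|X\|_F^2$ and $\ell<2k$. Let $Q$ be a suitable constant times the horizontal concatenation of all the matrices $B_1\cdots B_{j-1}U_j$ from all summands. There are $k^2$ of them. Each has norm $O(1)$ and Frobenius norm $O(\|X\|_F)$. This gives the first bound.

For the second bound, prepend the factor $I+\Delta_0$ to each summand. Lemma 1 allows this, because it places no Frobenius bound on $U_1$. Then add the $k$ standard deviations.

For the cost, stack all the CountSketches into one matrix $S$. By (2), $T=(XS^T\ \ X^TS^T)$ is thin. Every factor in $\hat Y$ is built from matrices of the form $cI+TZS$ with $Z$ small. This form is closed under sums and products, since
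$$
(cI+TZS)(c'I+TZ'S)=cc'I+T\big(cZ'+c'Z+Z(ST)Z'\big)S.
$$
We therefore obtain $\hat Y=cI+T_0ZS$ within budget, with $T_0$ sparse and $Z$ small. Its $i$-th diagonal entry costs $\tilde O(1)$ operations per nonzero in row $i$ of $T_0$. Finally,
$$
\rho'^T\Omega_0\hat Y\rho=(S_0\rho')^T\big(cS_0\rho+(S_0T_0)Z(S\rho)\big),
$$
which involves only small matrices. ∎

## 4 Cross-validation along the path

### 4.1 Sparse embeddings

We use the matrix product theorem of Cohen, Nelson and Woodruff [20], applied to the sparse embeddings of Nelson and Nguyen [21].

**Fact.** For each $k\ge1$ there is a random matrix $S$, called a *$k$-embedding*, with the following properties. It has between $k$ and $k\,\mathrm{polylog}(k/\delta)$ rows, and $\mathrm{polylog}(k/\delta)$ nonzeros per column. For any fixed $U,V$ with norms at most $1$ and squared Frobenius norms at most $k$, with probability at least $1-\delta$,
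$$
\|U^TS^TSV-U^TV\|\le1/4.
$$

We invoke this fact $\tilde O(1)$ times. After rescaling $\delta$, we may assume that all these events hold.

Suppose that $U$ has at most $k$ orthonormal columns, $U^TV=0$, $\|V\|\le a$ and $\|V\|_F\le a\sqrt k$. Then $(SU)^+SV=(U^TS^TSU)^{-1}U^TS^TSV$ has norm at most $a/3$ and rank at most $k$. Therefore
$$
\|V-U(SU)^+SV\|\le\tfrac43a,\qquad\|V-U(SU)^+SV\|_F\le\tfrac43a\sqrt k. \tag{5}
$$

### 4.2 A well-conditioned linearization

Fix $\lambda\ge\lambda_{\min}$ and assume $D\ge d_e(\lambda_{\min})$. For ridge and kernel input respectively, put
$$
J=\frac1{\sqrt\lambda}\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}\qquad\text{or}\qquad J=K/\lambda,
$$
and let $M=I+J$. The leading $n\times n$ block of $M^{-1}$ is $R$. In both cases $w^TMw\ge\|w\|^2$ for all $w$. Consequently
$$
\|M^{-1}\|\le1,\qquad\|M^{-1}u_i\|^2\le g_i,\qquad\|M^{-T}u_i\|^2\le g_i\qquad(i\le n). \tag{6}
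$$
Since $\min(1,x)\le2x/(1+x)$, the singular values of $J$ satisfy
$$
\sum_j\min(1,\sigma_j(J)^2)\le4D. \tag{7}
$$

**Proposition 3.** Within budget one can construct a matrix $L$ that satisfies (2) and whose inverse has leading block $M^{-1}$.

*Proof.* Let $k_0=\lceil4D\rceil$. Draw independently a $k_0$-embedding $S_1$ with $k_1$ rows, a $k_1$-embedding $S_2$ with $k_2$ rows, and a $k_2$-embedding $S_3$.

From the small matrix $S_2JS_1^T$, compute $Z_1$ such that $S_2JS_1^TZ_1$ is an orthonormal basis of its range. Put $F=JS_1^TZ_1$. Since $S_2$ embeds the range of $JS_1^T$, the columns of $F$ form a basis of that range, and the singular values of $F$ lie in $[1/2,2]$.

In the same way, use $S_3$ to obtain a basis $G=J^TS_2^TZ_2$ of the range of $J^TS_2^T$. It has singular values in $[1/2,2]$, and $S_3G$ has orthonormal columns. Define
$$
C=(S_2F)^T(S_2JS_3^T)(S_3G),\qquad E=J-FCG^T.
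$$
We have $S_2J=S_2JS_3^T(S_3G)G^T$, so $E=J-F(S_2F)^+S_2J$.

*Bounds on $E$.* Let $U$ hold the right singular vectors of $J$ with singular value above $1$, and put $V=(I-UU^T)J^T$. By (7), we may apply (5) to $S_1$ with $a=1$. Thus
$$
J^T-U(S_1U)^+S_1J^T=V-U(S_1U)^+S_1V
$$
has norm at most $4/3$ and Frobenius norm at most $\frac43\sqrt{k_0}$. Its transpose differs from $J$ by a matrix with columns in the range of $F$. Hence $(I-FF^+)J$ obeys the same bounds. Now apply (5) to $S_2$, an orthonormal basis of the range of $F$, and $(I-FF^+)J$. This gives
$$
\|E\|\le2,\qquad\|E\|_F^2\le4k_1. \tag{8}
$$

*Definition of $L$.* The large singular values are now confined to the small matrix $C$. Let $\Phi$ be the inverse of the lower Cholesky factor of $I+CC^T$, and let $\Psi=\Phi C$. Then $\Phi\Phi^T+\Psi\Psi^T=I$. Put
$$
L=\begin{pmatrix}I+E&F\\-\Psi G^T&\Phi\end{pmatrix}.
$$
The Schur complement of $\Phi$ is $I+E+FCG^T=M$. So $L$ is invertible, and $L^{-1}$ has leading block $M^{-1}$.

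The four blocks have norms at most $3,2,2,1$, so $\|L\|\le5$. Each block of $X=L-I$ has squared Frobenius norm at most $4k_1$. The required form of $X$ is
$$
X=\begin{pmatrix}J&0\\0&0\end{pmatrix}+
\begin{pmatrix}JS_1^T&0\\0&I\end{pmatrix}
\begin{pmatrix}-Z_1CZ_2^T&Z_1\\-\Psi Z_2^T&\Phi-I\end{pmatrix}
\begin{pmatrix}S_2J&0\\0&I\end{pmatrix}.
$$

*Bound on $L^{-1}$.* Let $L(w,\xi)=(p,q)$ be a unit vector. Write $q=\Phi q_1+\Psi q_2$ with $q_1=\Phi^Tq$ and $q_2=\Psi^Tq$. Choose $v$ with $G^Tv=q_2$ and $\|v\|\le2$. The second block equation gives $\xi=q_1+CG^T(w+v)$. Substituting this into the first gives
$$
M(w+v)=p-Fq_1+(I+E)v.
$$
The right side has norm at most $9$, so $\|w\|\le11$ by (6). Then $\|F\xi\|=\|p-(I+E)w\|\le34$, and so $\|\xi\|\le68$. Hence $\|L^{-1}\|\le70$. ∎

### 4.3 Observations with leverage near one

The diagonal of $\hat Y$ estimates $g_i$ with a small additive error. Cross-validation divides by $g_i$, which may be as small as $1/\kappa$, so we need a relative bound.

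**Proposition 4.** After preprocessing within budget, which succeeds with probability at least $1-\delta$, one can draw a random vector $\hat g\in\mathbb R^n$ within budget with the following property. There are numbers $\tau_i\in[0,1]$ with $\sum_i\tau_i\le D$ such that, for all $i$ and all $w\in\mathbb R^n$,
$$
\mathbb E(\hat g_i-g_i)^2\le\frac{\tau_ig_i^2}m,\qquad
\mathbb E\Big(\sum_iw_i(\hat g_i-g_i)\Big)^2\le\frac1m\sum_i\tau_iw_i^2g_i. \tag{9}
$$

*Proof.* Build $L$, and choose $k$ so that $\|Y-L^{-1}\|\le\zeta:=1/(100n\kappa m)$.

By (4), for a large enough $m_0=\tilde O(m)$, the medians of $O(\log(n/\delta))$ copies of $\hat Y_{ii}$ are within $1/4$ of $g_i$ for all $i\le n$. Let $\mathcal H$ be the set of indices whose median is at most $1/2$. Outside $\mathcal H$ we have $g_i\ge1/4$, and we set $\hat g_i=\hat Y_{ii}$ with a fresh $\hat Y$. Inside $\mathcal H$ we have $h_i\ge1/4$. By (7), $\sum h_i^2\le\|I-R\|_F^2\le4D$, so $|\mathcal H|\le64D$.

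Let $P$ have the columns $u_i$, $i\in\mathcal H$. Let $N$ have the coordinate vectors of the second block of $L$ as columns. Then $P^TN=0$ and $N^TLN=\Phi$. Draw an embedding $S_4$ for the column span of $(P,\ LN,\ L^TN)$, and put
$$
\Xi=(S_4LN)^+S_4P,\qquad\rho=P-LN\Xi,
$$
$$
\Xi'=(S_4L^TN)^+S_4P,\qquad\rho'=P-L^TN\Xi'.
$$
Both $\rho$ and $\rho'$ are thin.

For any vector $c$, write $L^{-1}Pc=(y,\xi)$. The embedding property gives
$$
\|\rho c\|\le\sqrt{5/3}\,\|Pc-LN\xi\|=\sqrt{5/3}\,\|L(y,0)\|\le7\|y\|.
$$
Here $y$ is $M^{-1}$ applied to the first block of $Pc$. By (6), $\|\rho\|\le7$, and column $i$ of $\rho$ has squared norm at most $49g_i$. The same holds for $\rho'$.

Expanding the product gives the exact identity
$$
\rho'^TL^{-1}\rho=P^TL^{-1}P+\Xi'^T\Phi\Xi.
$$
For $i\in\mathcal H$ we therefore set
$$
\hat g_i=\big(\rho'^T\Omega_0\hat Y\rho-\Xi'^T\Phi\Xi\big)_{ii}.
$$
A weighted sum over $\mathcal H$ corresponds to $W=\rho\operatorname{diag}(w)\rho'^T$ in (4). In general $\|W\|_F^2\le49^2\sum w_i^2g_i$. For a single index with weight one, $\|W\|_F^2\le49^2g_i^2$.

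Let $a_i=1$ on $\mathcal H$ and $a_i=\|Q^Tu_i\|^2$ elsewhere. Treating the two sets of indices separately in (4), we find $\alpha=\tilde O(1)$ such that
$$
\operatorname{Var}\hat g_i\le\frac{\alpha a_ig_i^2}{m_0},\qquad
\operatorname{Var}\sum_iw_i\hat g_i\le\frac\alpha{m_0}\sum_ia_iw_i^2g_i.
$$
Moreover, $\max a_i=\tilde O(1)$ and $\sum a_i=\tilde O(D)$. Choose $m_0=\tilde O(m)$ so that the numbers $\alpha a_im/m_0$ are at most $1/2$ and sum to at most $D/2$.

Each $\hat g_i$ has bias at most $49\zeta\le g_i/(2nm)$. Thus (9) holds with $\tau_i=\alpha a_im/m_0+1/(4n)$. ∎

### 4.4 The algorithm and its accuracy

> **Algorithm 1.** Cross-validation along the ridge path.
>
> 1. Put $\lambda_*=\max(\lambda_{\max},2\sqrt m\operatorname{tr}K)$. Divide $[\lambda_{\min},\lambda_{\max}]$ and $[\lambda_{\max},\lambda_*]$ into $\tilde O(1)$ intervals with endpoint ratio at most $2$. Place $\tilde O(1)$ Chebyshev nodes in each.
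> 2. At each node, build $L$ and compute an accurate residual $\hat r$ by applying (3) to $(b,0)$.
> 3. At each node, use Proposition 4 with a parameter $m'=\tilde O(m)$. Let $\tilde g$ be the coordinatewise median of $\tilde O(1)$ draws.
> 4. With $\tilde O(1)$ fresh draws $\hat g$, take the medians
> $$\widehat{\mathrm{CV}}=\operatorname{median}\sum_i\hat r_i^2\,\frac{3\tilde g_i-2\hat g_i}{\tilde g_i^3},\qquad\hat d_e=\operatorname{median}\Big(n-\sum_i\hat g_i\Big).$$
> 5. Interpolate $\hat r$, $\tilde g$, $\widehat{\mathrm{CV}}$, $\hat d_e$ and $\hat d_e/\lambda$ on each interval. Return $\hat e_i=\hat r_i/\tilde g_i$. Let $\hat\varphi(\lambda)$ be the integral of the last interpolant from $\lambda$ to $\lambda_*$.

The error in the score is measured by
$$
\nu(\lambda)=\min\Big\{\Big(\sum_ie_i^4\Big)^{1/2},\ \max_i\frac{e_i^2}{\sqrt{1-h_i}}\Big\}.
$$
Let $\bar\nu(\lambda)$ be the maximum of $\nu$ over $[\lambda/2,2\lambda]\cap[\lambda_{\min},\lambda_{\max}]$.

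**Theorem 5.** Let $m\ge D\ge\max\{1,d_e(\lambda_{\min})\}$ and $\epsilon,\delta\in(0,1/2)$. For every ridge or kernel input, Algorithm 1 takes $\tilde O(s+m^\omega)$ operations. With probability at least $1-\delta$, the following hold simultaneously for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and all $i$:
$$
|\tilde g_i-g_i|\le\frac{g_i}{2\sqrt m},\qquad|\hat e_i-e_i|\le\frac{|e_i|}{\sqrt m}+\epsilon\|b\|,
$$
$$
|\widehat{\mathrm{CV}}-\mathrm{CV}|\le\sqrt{D/m}\;\bar\nu(\lambda)+\epsilon\|b\|^2,
$$
$$
|\hat d_e-d_e|\le\sqrt{D/m},\qquad|\hat\varphi-\varphi|\le\sqrt{D/m}.
$$
Each of these estimates can be evaluated at a new $\lambda$ in $\tilde O(1)$ operations.

**Remark.** Taking $m$ to be a polylogarithmic multiple of $D$ makes $\sqrt{D/m}$ any inverse polylogarithm, at cost $\tilde O(s+D^\omega)$. The first term in $\nu$ is the uncentered form of the customary standard error of the score, and it applies even near interpolation. If the leverages are bounded away from one, the second term is comparable to the largest single summand of the score. If also no summand exceeds the average by more than a polylogarithmic factor, then $\nu=\tilde O(\mathrm{CV}/n)$.

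### 4.5 Proof of Theorem 5

*Errors at a node.* Take $m'\ge100m$. A random estimate lies within twice its root mean square error with probability at least $3/4$. Hence all the medians obey this bound with the required probability. By (9),
$$
|\tilde g_i/g_i-1|\le2\sqrt{\tau_i/m'}\le\tfrac15,\qquad|\hat d_e-d_e|\le2\sqrt{D/m'}. \tag{10}
$$
Condition on $\tilde g$, and suppose first that $\hat r=r$. Put $x_i=g_i/\tilde g_i\in[5/6,5/4]$. One draw in step 4 differs from $\mathrm{CV}$ by
$$
-\sum_ie_i^2(1-x_i)^2(1+2x_i)-\sum_iw_i(\hat g_i-g_i),\qquad w_i=\frac{2r_i^2}{\tilde g_i^3}\le\frac{4e_i^2}{g_i}.
$$
By (10), the first sum is at most $22\sum_i\tau_ie_i^2/m'$. Since $\max_ie_i^2\le\nu$, this is at most $22(D/m')\nu$.

We bound the root mean square of the second sum in two ways. Minkowski's inequality, the first part of (9) and Cauchy–Schwarz give
$$
4\sum_ie_i^2\sqrt{\tau_i/m'}\le4\sqrt{D/m'}\Big(\sum_ie_i^4\Big)^{1/2}.
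$$
The second part of (9) gives
$$
4\Big(\frac1{m'}\sum_i\frac{\tau_ie_i^4}{g_i}\Big)^{1/2}\le4\sqrt{D/m'}\,\max_i\frac{e_i^2}{\sqrt{g_i}}.
$$
So the median has error at most $11\sqrt{D/m'}\,\nu$.

By (3), $\tilde O(1)$ products with $L$ and $L^T$ give $\|\hat r-r\|\le\epsilon'\|b\|$, for any fixed inverse polynomial $\epsilon'$ in $sm\kappa\beta/(\epsilon\delta)$. The argument above holds for any fixed numerator vector. Replacing $r$ by $\hat r$ changes each of $\mathrm{CV}$ and $\nu$ by at most $3\kappa^3\epsilon'\|b\|^2$.

*Interpolation.* Consider one interval, with midpoint $c$. Its Bernstein ellipse of parameter $2$ lies in the disc $|z-c|\le c/2$. For $z$ in this disc and any eigenvalue $\mu$ of $K$, the number $z/(z+\mu)$ has modulus in $[1/(2\kappa),1]$ and argument in $[-\pi/6,\pi/6]$. Each $g_i(z)$ is a convex combination of these numbers, so $\operatorname{Re}g_i(z)\ge1/(4\kappa)$. All the target functions are therefore holomorphic on the disc, with
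$$
|g_i|\le1,\qquad\|r\|\le\|b\|,\qquad|\mathrm{CV}|\le16\kappa^2\|b\|^2,\qquad|d_e|\le n.
$$
Chebyshev interpolation of degree $q$ has error at most $4\cdot2^{-q}$ times the maximum on the ellipse. It amplifies errors at the nodes by at most $1+\log(q+1)$ [22, Theorems 8.2 and 15.2]. Thus $q=\tilde O(1)$ makes the first error negligible, and a large enough $m'=\tilde O(m)$ absorbs the second.

On one interval $g_i$ varies by a factor of at most $2$, and all nodes lie in the range that defines $\bar\nu(\lambda)$. This proves the bounds for $\tilde g_i$, $\widehat{\mathrm{CV}}$ and $\hat d_e$. The bound for $\hat e_i$ follows by division.

Finally, $\varphi(\lambda)=\int_\lambda^\infty d_e(\mu)\,d\mu/\mu$. The part beyond $\lambda_*$ is at most $\operatorname{tr}K/\lambda_*\le1/(2\sqrt m)$. Each of the $\tilde O(1)$ intervals contributes an error $\tilde O(\sqrt{D/m'})$, which is again absorbed by the choice of $m'$.

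There are $\tilde O(1)$ nodes, and the work at each is within budget. ∎

## 5 Estimation of the effective dimension and limits of fast cross-validation

### 5.1 Choosing $D$

The hypothesis $D\ge d_e(\lambda_{\min})$ was used only through (7), whose left side decreases with $\lambda$. A valid $D$ can be found by doubling.

For $k_0=1,2,4,\dots$, build $E$ at $\lambda_{\min}$ as in Proposition 3. Estimate $\|E\|_F^2$ within a factor $2$ by applying $E$ to $\tilde O(1)$ Gaussian vectors. Stop when the estimate is at most $8k_1$. Since $J-E$ has rank at most $k_1$, the Eckart–Young theorem then gives
$$
\sum_j\min(1,\sigma_j(J)^2)\le k_1+\|E\|_F^2\le17k_1.
$$
So $D=5k_1$ satisfies (7). By (8), the search stops at the latest when $k_0\ge4d_e(\lambda_{\min})$. Hence $D=\tilde O(1+d_e(\lambda_{\min}))$, and the search costs $\tilde O(s+D^\omega)$.

### 5.2 High precision and $k$-fold cross-validation

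The ridge solution can be computed with logarithmic dependence on its accuracy, whereas the dependence on $m$ in Theorem 5 is polynomial. One may also ask whether the theorem extends to $k$-fold cross-validation. The $k$-fold score of a partition is the total squared prediction error when each fold is left out in turn. Both improvements meet the same obstacle.

**Theorem 6.** Consider ridge inputs with $n\ge d$, $\lambda=1$ and rational entries of $O(\log n)$ bits. Suppose that a randomized algorithm does either of the following.

(a) For every $\epsilon$, it computes $\mathrm{CV}$ within a factor $1\pm\epsilon$ in time $(nd+d^\omega)\,\mathrm{polylog}(n/\epsilon)$.

(b) For some constant $c$, it computes the $k$-fold score of a given partition into equal folds within a factor $n^c$, in time $(nd+d^\omega)\,\mathrm{polylog}(n)$. It suffices that it handles $k=d+1$, or that it handles folds of size two.

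Then, in the same model of computation, 4-cliques in graphs with $v$ vertices can be detected in time $v^3\,\mathrm{polylog}(v)$. For each fixed $q\ge4$, $q$-cliques can be detected in time $v^{\omega q/(\omega+1)+1}\,\mathrm{polylog}(v)$.

The classical bound is $v^{\omega q/3+O(1)}$ [23], and $\omega/(\omega+1)<\omega/3$. The clique conjecture (see [24]) asserts that the classical exponent is optimal when $\omega$ is the true exponent of matrix multiplication. If that exponent exceeds $2$, the conjecture rules out (a) and (b) for all $\omega$ sufficiently close to it.

### 5.3 Proof of Theorem 6

The notation here is local. Let $n\ge p\ge2$, $P,Q\in\{0,1\}^{n\times p}$ and $H\in\{0,1\}^{p\times p}$. Put
$$
t_j=\sum_{i,l}P_{ij}Q_{il}H_{jl},\qquad t=\sum_jt_j,\qquad B=(P\ \ Q).
$$
We show that either algorithm decides whether $t>0$ in time $(np+p^\omega)\,\mathrm{polylog}(n)$. Let $\eta=n^{-c_0}$ for a large integer constant $c_0$. The symbol $O^*$ hides powers of $n$ that do not depend on $c_0$.

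*Case (a).* Put $T_\pm=(I\ \ \pm H)$, and let $C_\pm$ be $B$ stacked above $T_\pm$. Take $A=\eta C_\pm$, and let $b$ be the indicator vector of the last $p$ rows. With $G=C_\pm C_\pm^T$,
$$
R=I-\eta^2G+\eta^4G^2+O^*(\eta^6).
$$
Both $\bar r=b-\eta^2Gb+\eta^4G^2b$ and the diagonal of $G$ can be computed in $O(np)$ operations. Since $r_i^2=b_i+O^*(\eta^2)$, expanding $g_i^{-2}$ gives
$$
\mathrm{CV}=\sum_i\bar r_i^2\big(1+2\eta^2G_{ii}+3\eta^4G_{ii}^2\big)-2\eta^4\|C_\pm T_\pm^T\|_F^2+O^*(\eta^6).
$$
With $\epsilon=\eta^6$, rounding recovers the two integers
$$
\|C_\pm T_\pm^T\|_F^2=\|P\pm QH^T\|_F^2+\|I+HH^T\|_F^2.
$$
Their difference is $4t$.

*Case (b).* Let $z_j=(0,H_{j1},\dots,H_{jp})\in\mathbb R^{2p}$, where $0\in\mathbb R^p$. Use the following observations:

- the rows of $\eta B$, with label $0$;
- for each $j\le p$, a large row $\eta^{-5}u_j$ with label $0$ and a row $\eta z_j$ with label $1$;
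- the row $-\eta\sum_jz_j$, with label $1$.

Then $A^Tb=0$. Fold $j\le p$ contains the $j$-th pair and otherwise only zero rows. The other observations go into the remaining folds. Padding with zero rows and labels gives either of the partitions in the statement, with $O(n)$ rows.

Every refitted vector has norm at most $\|b\|$. So all rows except the large ones contribute $O^*(1)$ to the score.

When fold $j$ is left out, the normal equations read
$$
(\Theta+\eta^2G)x=-\eta z_j,\qquad\Theta=I+\eta^{-10}\sum_{l\le p,\ l\ne j}u_lu_l^T.
$$
Here $G$ is $B^TB$ plus a matrix supported on the last $p$ coordinates, and $\|G\|=O^*(1)$. Since $\Theta\succeq I$ fixes both $u_j$ and $z_j$, a Neumann expansion gives
$$
x_j=\eta^3u_j^TB^TBz_j+O^*(\eta^5)=\eta^3t_j+O^*(\eta^5).
$$
The large row of fold $j$ therefore has prediction error $-\eta^{-2}t_j+O^*(1)$. The score is $O^*(1)$ if $t=0$, and at least $\eta^{-4}/4$ otherwise. For large $c_0$, this gap exceeds any fixed power of $n$.

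*Cliques.* Write $q=a+2f$ with $a\ge f\ge1$. Index rows by $a$-tuples of vertices and columns by $f$-tuples. Let an entry of $P$, $Q$ or $H$ equal one when its two tuples together form a clique on distinct vertices. Then $t>0$ exactly when the graph has a $q$-clique. The running time is $(v^{a+f}+v^{\omega f})\,\mathrm{polylog}(v)$. Take $(a,f)=(2,1)$ for $q=4$, and $f=\lfloor q/(\omega+1)\rfloor$ in general. ∎

## 6 Conclusion

Leave-one-out cross-validation, the effective dimension and the log-determinant can be approximated along a whole ridge path at nearly the cost of one sketched fit, with the accuracy of about $d_e$ random probes. Under the clique conjecture with a matrix multiplication exponent above two, this extends neither to high precision nor to arbitrary partitions into folds.

We have not shown that the rate $m^{-1/2}$ is optimal, since Theorem 6(a) requires a much smaller inverse polynomial error. Our analysis assumes exact arithmetic, and its constants and logarithmic factors are not optimized. We make no claim about floating-point stability or practical speed.
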